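\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\diag}{diag}

\title{Status substitution across identity groups:\\ when is equilibrium unique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Ghiglino and Langtry's model of conspicuous consumption, agents conform to their neighbours in a network. They take their group's status as given and treat it as a substitute for their own consumption. Equilibrium is known to be unique with two groups, a common benefit function that is linear in own consumption, and no conformity across groups. This paper allows any number of groups and any pattern of links between them. Under an eigenvalue condition that is necessary and sufficient for existence, we find exactly which networks guarantee uniqueness. For the class of benefits that are linear in own consumption and shared within each group, the condition is a maximum principle for the matrix of influence between groups. For the class of concave benefits that may vary across agents, it is that all members of a group divide their influence among the groups in the same proportions. We also give sharp thresholds on the strength of substitution and of conformity.

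\medskip
\noindent\textbf{JEL:} C62, C72, D85, D91\\
\noindent\textbf{Keywords:} Social identity, social networks, conspicuous consumption, centrality, multiple equilibria
\end{abstract}

\newpage
People often take their cue about what to wear or drive from outside their own social group. When group status depends on consumption, this has an odd consequence. A group that spends more may prompt so much imitation by outsiders that it ends up further behind.

Ghiglino and Langtry (2023, henceforth GL) explain a range of facts about conspicuous consumption with a model in which group status substitutes for own consumption. Their analysis rests on their Proposition 1: there is exactly one equilibrium, and within each group consumption is proportional to network centrality. That result assumes two groups, a single benefit function that is linear in own consumption, and conformity only to neighbours from one's own group. GL describe the last assumption as a limitation, made largely for tractability.

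We remove all three restrictions. We keep GL's quadratic costs and their convention that agents take group status as given. Existence survives, and holds precisely when a standard eigenvalue condition is met. Uniqueness does not. Our main results give necessary and sufficient conditions for a given network, with given incomes and strength of conformity, to guarantee it.

First, suppose benefits are linear in own consumption and shared within each group. Raising a group's marginal benefit raises consumption around the network, and we record the fraction of the increase that occurs in each group. Call influence \emph{home-biased} if, for every weighted coalition of groups, no outside group concentrates its influence on the coalition more than every member group does. Equilibrium is unique for all such benefits if and only if influence is home-biased (Proposition \ref{p:home}). With two or three groups, checking this only requires comparing entries of a small matrix. When home bias fails, we find the exact strength of status substitution beyond which multiplicity becomes possible (Proposition \ref{p:tau}).

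Second, suppose benefits are concave and can differ across agents. Equilibrium is unique for all such benefits if and only if members of the same group all divide their influence in the same proportions. GL's networks have this property, so their uniqueness result needs neither linearity, nor a common benefit function, nor two groups. On any other network, equilibrium is still unique if the elasticity of marginal benefits with respect to status is at most one half. No larger constant works for all networks (Proposition \ref{p:general}).

We then apply the first characterisation to networks where each agent's link weights sum to at most one. With two groups, uniqueness is guaranteed by symmetric links \emph{or} by weak conformity. With three or more, a guarantee for the whole class of networks needs both. The threshold for weak conformity is the same in the two cases, and it is sharp (Proposition \ref{p:classes}).

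Section \ref{s:lit} discusses earlier work and Section \ref{s:model} sets out the model. Section \ref{s:results} contains the main results. Sections \ref{s:structure} and \ref{s:income} apply them to network structure and to changes in income, and Section \ref{s:conc} concludes. Proofs are collected in Appendix \ref{s:proofs}.

\section{Literature}\label{s:lit}
The closest paper is GL, whose model we extend.\footnote{We refer throughout to the version dated February 2026.} It combines the economics of identity (Akerlof and Kranton, 2000; Shayo, 2009) with social comparisons on networks (Ghiglino and Goyal, 2010; Immorlica et al., 2017; Ushchev and Zenou, 2020). In later work, Ghiglino and Tabasso (2024) let agents choose among several identities, but status is exogenous and conformity again stays within an identity. Allmis et al.\ (2026) allow comparisons across social classes and obtain a unique equilibrium, in a model with no group status. The feedback we study needs both endogenous group status and links across groups.

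A second literature gives conditions for uniqueness in network games. Ballester et al.\ (2006) and Bramoull\'e et al.\ (2014) treat linear best responses. Parise and Ozdaglar (2019) and Zenou and Zhou (2022) give sufficient conditions for nonlinear ones. For a broad class of spatial and network models, Allen et al.\ (2024) give a bound on elasticities that is sufficient, and is necessary if uniqueness is to hold on every network. Our bound of one half is of that type, and its proof is the familiar comparison of logarithms (Thompson, 1963). Our two characterisations are of a different type. They hold network by network, and place no bound on elasticities.

Our tools are classical. We prove uniqueness with the theorem of Gale and Nikaido (1965), and multiplicity with an index argument in the manner of Dierker (1972) and Kolstad and Mathiesen (1987). These lead to conditions on a Jacobian at a continuum of points. The main step in Proposition \ref{p:home} reduces them to one condition on a fixed matrix. Mathematically, that condition is a finite version of the maximum principle of potential theory (see Choquet and Deny, 1956), and our proof borrows the idea of an equilibrium potential from that theory. To our knowledge, its connection to status competition is new.

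\section{Model}\label{s:model}
\paragraph{Agents and endowments.} Each of $J$ agents has an income $w_j\geq1$ and an identity $\theta_j\in\Theta=\{1,\dots,K\}$, where $K\geq2$. The set $I(\theta)$ of agents with identity $\theta$ has $n_\theta\geq1$ members. The network is a non-negative $J\times J$ matrix $G$ with zero diagonal. It is \emph{undirected} if $G$ is symmetric.

\paragraph{Consumption and reference point.} Agent $j$ chooses $x_j\geq0$. Her reference point is $R_j=\sum_kG_{jk}x_k$, where the sum runs over agents of all identities.

\paragraph{Status.} Let $X_\theta=\sum_{j\in I(\theta)}x_j$ be the total consumption of group $\theta$, and $\sigma_\theta=X_\theta/\sum_\phi X_\phi$ its share. The group's status is its average consumption divided by that of everyone else:
\begin{equation}\label{e:Y}
Y_\theta=\frac{X_\theta/n_\theta}{\sum_{\phi\neq\theta}X_\phi/(J-n_\theta)}=\frac{J-n_\theta}{n_\theta}\cdot\frac{\sigma_\theta}{1-\sigma_\theta}.
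\end{equation}

\paragraph{Preferences.} For some $\beta>0$, utility is
\[
u_j=S_j(x_j,Y_{\theta_j})-\frac{\beta}{2}(x_j-R_j)^2-\frac{x_j^2}{2w_j}.
\]
The marginal benefit $m_j(x,Y)=\partial S_j/\partial x$ is positive and continuously differentiable on $[0,\infty)\times(0,\infty)$, with $\partial m_j/\partial x\leq0$ and $\partial m_j/\partial Y<0$. The last inequality is status substitution. We measure its strength by the \emph{elasticity} $\varepsilon_j=-\partial\log m_j/\partial\log Y>0$.

We call any such profile \emph{general preferences}. They are \emph{group preferences} if $m_j(x,Y)=f_{\theta_j}(Y)$, so that benefits are linear in own consumption and shared within each group. They are \emph{isoelastic} if $m_j=\kappa_jY^{-\varepsilon_j}$ for positive constants $\kappa_j,\varepsilon_j$.

\paragraph{Solution concept.} An \emph{equilibrium} is a profile with $X_\theta>0$ for every $\theta$, in which each $x_j$ maximises $u_j$ given $R_j$ and $Y_{\theta_j}$. As in GL, an agent disregards her own effect on her group's status.

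\subsection{Machinery \& Assumptions}
Let $d_j=w_j/(\beta w_j+1)$, $D=\diag(d_j)$ and $H=\beta DG$.

\begin{ass}\label{a:eig}
The spectral radius of $H$ is less than one.
\end{ass}

Proposition \ref{p:exist} shows that there is no equilibrium without this assumption, and we maintain it everywhere else. It makes $M=(I-H)^{-1}D=\sum_{\ell\geq0}H^\ell D$ well defined and non-negative, with $M_{jj}\geq d_j$. The entry $M_{jk}$ is the rise in $j$'s consumption when $k$'s marginal benefit rises by one unit and other marginal benefits stay fixed.

\begin{defn}[Centrality and influence]
Agent $j$'s \emph{centrality from group} $\phi$ is $C_{j\phi}=\sum_{k\in I(\phi)}M_{jk}$. The \emph{influence} of group $\phi$ on group $\theta$ is $T_{\theta\phi}=\sum_{j\in I(\theta)}C_{j\phi}$. The total influences of agent $k$ and of group $\phi$ are $t_k=\sum_jM_{jk}$ and $T_\phi=\sum_\theta T_{\theta\phi}$. Their \emph{influence shares} are
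\[
\pi_{\theta k}=\frac{1}{t_k}\sum_{j\in I(\theta)}M_{jk},\qquad \Pi_{\theta\phi}=\frac{T_{\theta\phi}}{T_\phi}.
\]
\end{defn}

The columns of $\pi$ and $\Pi$ sum to one. Both matrices depend on the network, incomes and $\beta$, but not on the benefit functions.

\begin{defn}[Home bias and uniformity]
Influence is \emph{home-biased} if, for every non-zero $\omega\in\mathbb R^K_+$, the function $\phi\mapsto\sum_\theta\omega_\theta\Pi_{\theta\phi}$ attains its maximum at some $\phi$ with $\omega_\phi>0$. It is \emph{uniform} if $\pi_{\theta k}=\pi_{\theta\ell}$ for all $\theta$ whenever $k$ and $\ell$ share an identity.
\end{defn}

We also need a measure of how badly spending can backfire. If each group $\phi$ had a fixed marginal benefit $s_\phi=\exp(a_\phi)$, group totals would be $X=Ts$. Let $\Phi_\theta(a)$ be the resulting value of $\log Y_\theta$, and let $\Phi'$ be the Jacobian of $\Phi$.

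\begin{defn}[Reversal index]
\[
\tau=\sup_{a\in\mathbb R^K,\ \alpha\in\mathbb R^K\setminus\{0\}}\ \ \min_{\theta:\,\alpha_\theta\neq0}\left\{-\frac{[\Phi'(a)\alpha]_\theta}{\alpha_\theta}\right\}.
\]
\end{defn}

So $\tau>0$ when we can shift the marginal benefits of some groups in such a way that each of them sees its status move in the opposite direction. Taking $\alpha=(1,\dots,1)$ shows that $\tau\geq0$. Also $\tau\leq2$, because in direction $\alpha$ the logarithm of any sum of group totals changes at a rate of at most $\max_\phi|\alpha_\phi|$.

\subsection{Discussion}
\paragraph{Relation to GL.} GL's model has $K=2$, group preferences with $f_1=f_2$, and all links between groups deleted from $G$. They impose their sign restrictions on a bounded range of status, outside which we may extend $f$ to keep it positive and decreasing. They also require utility to increase with status. This does not affect behaviour, and on any compact range it can be arranged by adding a function of $Y$ alone to $S_j$.

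\paragraph{Why ask for uniqueness across a class of preferences?} GL's result holds whatever the strength of status substitution. We ask on which networks a result of that kind is true. On other networks, particular preferences may still yield a unique equilibrium.

\section{Results}\label{s:results}
We begin with existence and the form of equilibrium.

\begin{prop}\label{p:exist}
With general preferences, an equilibrium exists if and only if Assumption \ref{a:eig} holds. In that case, with group preferences, the equilibria are exactly the profiles
\begin{equation}\label{e:char}
x_j=\sum_\phi C_{j\phi}s_\phi,\quad\text{where } s_\theta=f_\theta(Y_\theta)\text{ for all }\theta\text{ and $Y$ is given by \eqref{e:Y} at }X=Ts.
\end{equation}
\end{prop}

An agent now has one centrality for each group, and responds to the status of every group that influences her. Without links between groups only her own group's term remains, which is GL's formula. With them, \eqref{e:char} can have several solutions.

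\begin{exmp}[Two cores]\label{x:cores}
There are two groups and all incomes equal $w$. Each group has a \emph{core} of two agents, who put weight one on each other. It also has $n$ \emph{followers}, who each put weight one on a member of the other group's core. Take $w=1$, $\beta=7$, $n=16$ and $f_1(Y)=f_2(Y)=1/Y$. Then $T_{11}=T_{22}=4$ and $T_{12}=T_{21}=14$, and \eqref{e:char} reduces to $Y_1=(2+7Y_1^2)/(7+2Y_1^2)$. The solutions are $Y_1=\frac12$, $1$ and $2$.
\end{exmp}

The two groups are mirror images, yet either can end up consuming twice as much as the other. The core of the low-status group compensates by spending heavily. Its imitators belong to the other group, so this spending sustains the gap that caused it. Our main result identifies the networks on which multiplicity is impossible.

\begin{prop}\label{p:home}
Equilibrium is unique for all group preferences if and only if influence is home-biased. If influence is not home-biased, some isoelastic group preferences yield at least three equilibria. When $K=2$, the equivalence also holds if we restrict attention to preferences with $f_1=f_2$.
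\end{prop}

The proof shows that home bias fails exactly when, at some profile of marginal benefits, a coalition of groups can backfire together: a small proportional rise in all its members' marginal benefits lowers the status of every member. Lower status raises marginal benefits further, so with strong enough substitution the change sustains itself. The definition of home bias involves every weighted coalition, but it is not hard to check.

\begin{rem}\label{r:tests}
(i) If $K\leq3$, influence is home-biased if and only if $\Pi_{\theta\theta}\geq\Pi_{\theta\phi}$ for all $\theta,\phi$. For $K=2$ this says $T_{11}T_{22}\geq T_{12}T_{21}$. For $K=4$ these comparisons are not sufficient.\\
(ii) For any $K$, influence is home-biased if $\Pi_{\theta\theta}\geq\frac12$ for all $\theta$.\\
(iii) Let $\nu_\phi=\min_\omega\max_{\psi\neq\phi}\sum_\theta\omega_\theta(\Pi_{\theta\psi}-\Pi_{\theta\phi})$, where $\omega$ ranges over probability vectors with $\omega_\phi=0$. Influence is home-biased if every $\nu_\phi$ is positive, and is not if some $\nu_\phi$ is negative.
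\end{rem}

GL assume that each group keeps all of its influence at home. By part (ii), half is enough. By part (iii), $K$ linear programmes settle the question except in boundary cases. Without home bias, uniqueness depends on the strength of substitution.

\begin{prop}\label{p:tau}
Fix $\bar\varepsilon>0$. Equilibrium is unique for all group preferences with elasticities everywhere below $\bar\varepsilon$ if and only if $\bar\varepsilon\tau\leq1$. When $K=2$,
\begin{equation}\label{e:tau2}
\tau=2\max\left\{0,\frac{\chi-1}{\chi+1}\right\},\qquad\text{where }\ \chi=\sqrt{\frac{T_{12}T_{21}}{T_{11}T_{22}}}.
\end{equation}
\end{prop}

So far, a change in status has moved the marginal benefits of all members of a group equally. With general preferences some members may react much more than others, and it matters whom those members influence.

\begin{prop}\label{p:general}
(i) Equilibrium is unique for all general preferences if and only if influence is uniform. If it is not uniform, some isoelastic preferences yield several equilibria.\\
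(ii) On every network, equilibrium is unique for general preferences with elasticities everywhere at most $\frac12$. For each $\varepsilon>\frac12$, there is a two-group economy with $m_j=Y^{-\varepsilon}$ for all $j$ and at least three equilibria.
\end{prop}

Influence is uniform when there are no links between groups, so part (i) contains GL's uniqueness result. It is also uniform, however integrated the groups are, when income depends only on identity and $\sum_{j\in I(\theta)}G_{jk}$ depends only on $\theta$ and $\theta_k$.\footnote{In that case right multiplication by $M^{-1}=D^{-1}-\beta G$ preserves the space of row vectors that are constant on each group. So right multiplication by $M$ does too.} Still, uniformity is a set of equalities and is much more demanding than home bias. Away from it, any uniqueness result must restrict preferences further, as Proposition \ref{p:home} and part (ii) do.

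\section{The effects of network structure}\label{s:structure}
We now look for conditions that can be read directly from the primitives. Fix $K$, $\beta$ and a cap $\bar w\geq1$ on incomes. An \emph{averaging economy} has groups of any sizes, incomes in $[1,\bar w]$, and $\sum_kG_{jk}\leq1$ for all $j$. Assumption \ref{a:eig} then holds automatically, since $\beta d_j<1$. Let $b=\beta\bar w$. This is the largest possible weight on conformity relative to the weight on the cost of consumption.

\begin{prop}\label{p:classes}
(i) The table shows exactly when equilibrium is unique, for all group preferences, in every averaging economy of the given kind.
\begin{center}\upshape
\begin{tabular}{l|cc}
 & Undirected networks & All networks\\\hline
$K=2$ & for every $b$ & if and only if $b\leq1$\\
$K\geq3$ & if and only if $b\leq1$ & for no $b>0$
\end{tabular}
\end{center}
(ii) Let $K=2$. Equilibrium is unique in every averaging economy, for all group preferences with elasticities everywhere below $\bar\varepsilon$, if and only if $2\bar\varepsilon(b-1)\leq b+1$.
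\end{prop}

With two groups, multiplicity needs imitation across groups to outweigh influence within them. Symmetric links rule this out, and so does weak conformity. A third group opens a new route. Suppose most of group 1 imitates group 2, while a few members of group 1 are imitated by group 3. Then extra spending by group 1 can do little for its own average and a great deal for the average it is compared with. With directed links, this can happen however weak conformity is.

\section{The effects of changes in income}\label{s:income}
Uniqueness allows us to extend GL's analysis of income to networks with links between groups. Take $K=2$ and group preferences. At the equilibrium, let $\varepsilon_1,\varepsilon_2$ be the two groups' elasticities, and define
\[
\xi_j=\varepsilon_1s_1C_{j1}-\varepsilon_2s_2C_{j2},\qquad
\zeta_k=t_k\left(\frac{\pi_{1k}}{X_1}-\frac{\pi_{2k}}{X_2}\right),\qquad
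\gamma=\frac{s_1s_2\det T}{X_1X_2}.
\]

\begin{prop}\label{p:income}
With two groups, group preferences and home-biased influence,
\begin{equation}\label{e:income}
\frac{\partial x_j}{\partial w_k}=\frac{x_k}{w_k^2}\left[M_{jk}-\frac{\xi_j\zeta_k}{1+(\varepsilon_1+\varepsilon_2)\gamma}\right]\qquad\text{for all }j,k.
\end{equation}
\end{prop}

The first term is conformity and the second is status substitution. We have $\zeta_k>0$ when $k$'s spending raises the status of group 1, and $\xi_j>0$ when $j$ cuts back as that status rises. Both signs depend on network position as well as identity. So an agent who mainly imitates the other group can consume \emph{less} when an unconnected member of that group gets richer.

Without links between groups, $\gamma=1$, and $\xi_j\zeta_k<0$ whenever $\theta_j\neq\theta_k$. This gives GL's positive effect across groups. For $j,k\in I(\theta)$, it gives an explicit test for the sign of the decomposition in their Proposition 2(ii):
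\[
\frac{\partial x_j}{\partial w_k}>0\quad\Longleftrightarrow\quad\frac{M_{jk}}{t_k}>\frac{\varepsilon_\theta}{1+\varepsilon_1+\varepsilon_2}\cdot\frac{x_j}{X_\theta}.
\]
Agent $j$ consumes more when her share of $k$'s influence is large enough relative to her share of the group's consumption.

\section{Conclusion}\label{s:conc}
When people imitate only their own group, status substitution is self-correcting: a group that falls behind spends more and narrows the gap. When they imitate other groups, it can be self-reinforcing. Home bias is the exact condition for uniqueness across all group preferences, and uniformity is the exact condition across all general preferences.

Some questions remain. With three or more groups, our proof that home bias is necessary lets benefit functions differ between groups, so a weaker condition may suffice when they all coincide. We have not studied stability, or agents who are large enough to take account of their effect on group status.

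\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{s:proofs}
Write $x\gg0$ if every entry of $x$ is positive. Let $L=D^{-1}-\beta G$. Its off-diagonal entries are non-positive, and $M=L^{-1}$ under Assumption \ref{a:eig}. Besides standard fixed point and degree theory, we use three facts. The first two are due to Fiedler and Pt\'ak (see Cottle et al., 1992, Sections 3.3 and 3.4), and the third to Gale and Nikaido (1965).
\begin{itemize}
\item[(F1)] All principal minors of a real square matrix $A$ are positive if and only if each $\alpha\neq0$ has an index $\theta$ with $\alpha_\theta(A\alpha)_\theta>0$.
\item[(F2)] They are all non-negative if and only if each $\alpha\neq0$ has an index $\theta$ with $\alpha_\theta\neq0$ and $\alpha_\theta(A\alpha)_\theta\geq0$.
\item[(F3)] A differentiable map $\mathbb R^K\to\mathbb R^K$ is injective if all principal minors of its Jacobian are positive everywhere.
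\end{itemize}

We first bound the solutions of the model. Let $\underline d=\min_jd_j$, $\bar C=\max_j\sum_kM_{jk}$ and $Y_0=\underline d/(J\bar C)\leq1$.

\begin{lem}\label{l:bounds}
Let each $m_j$ be positive and weakly decreasing in both arguments. Put $\bar x=\bar C\max_jm_j(0,Y_0)$ and $\underline X=\underline d\min_jm_j(\bar x,J)$. If $x\gg0$ satisfies
\begin{equation}\label{e:foc}
(Lx)_j=m_j(x_j,Y_{\theta_j})\qquad\text{for all }j,
\end{equation}
then $\underline X\leq X_\theta\leq J\bar x$ for all $\theta$.
\end{lem}
\begin{proof}
Let $y=Lx\gg0$, so $x=My$, and let $j$ maximise $y_j$. Then $x_j\geq\underline d\,y_j$, and $x_k\leq\bar Cy_j$ for all $k$. Hence $Y_{\theta_j}\geq Y_0$, so $y_j\leq m_j(0,Y_0)$ and $x_k\leq\bar x$ for all $k$. Next let $\theta$ minimise $X_\theta$. Then $\sigma_\theta\leq\frac12$, so $Y_\theta\leq J$. Any $k\in I(\theta)$ therefore has $x_k\geq\underline d\,y_k\geq\underline X$.
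\end{proof}

\paragraph{Proposition \ref{p:exist}.} Given $R_j$ and $Y_{\theta_j}$, utility is strictly concave in $x_j$ and has a positive derivative at zero. So the equilibria are exactly the solutions $x\gg0$ of the first-order conditions \eqref{e:foc}. Any solution has $x-Hx=DLx\gg0$. The spectral radius of $H$ is then at most $\max_j(Hx)_j/x_j<1$.

Conversely, suppose Assumption \ref{a:eig} holds. For $Z\geq\max\{J,1/Y_0\}$, define $m^Z_j$ by replacing the argument $Y$ of $m_j$ with the nearest point of $[1/Z,Z]$. Put $x^{\rm hi}=\bar C\max_jm_j(0,1/Z)$ and $x^{\rm lo}=\underline d\min_jm_j(x^{\rm hi},Z)>0$. The continuous map $x\mapsto M\big(m^Z_j(x_j,Y_{\theta_j})\big)_j$ sends $[x^{\rm lo},x^{\rm hi}]^J$ into itself, so it has a fixed point by Brouwer's theorem. Lemma \ref{l:bounds} applies to $m^Z$, with bounds that do not depend on $Z$. So the statuses at the fixed point lie in a compact subset of $(0,\infty)$ that does not depend on $Z$. For large $Z$ the truncation is inactive, and the fixed point is an equilibrium.

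With group preferences, multiplying \eqref{e:foc} by $M$ gives \eqref{e:char}. Distinct vectors $s$ give distinct equilibria, because $(Lx)_j=s_{\theta_j}$. \hfill\qed

\medskip
The next two lemmas prepare for Propositions \ref{p:home} and \ref{p:tau}.

\begin{lem}\label{l:index}
(i) If group preferences satisfy $\varepsilon_\theta(Y)\tau<1$ for all $\theta$ and $Y$, equilibrium is unique.\\
(ii) If $\bar\varepsilon\tau>1$, some isoelastic group preferences with elasticities below $\bar\varepsilon$ yield at least three equilibria.
\end{lem}
\begin{proof}
(i) By Proposition \ref{p:exist}, equilibria exist and correspond to zeros of the map $F_\theta(a)=a_\theta-\log f_\theta(\exp\Phi_\theta(a))$. Its Jacobian is $F'=I+E\Phi'$, where $E$ is the diagonal matrix of elasticities at $a$. For any $\alpha\neq0$, the definition of $\tau$ gives a $\theta$ with $\alpha_\theta\neq0$ and $\alpha_\theta(\Phi'\alpha)_\theta\geq-\tau\alpha_\theta^2$. Then $\alpha_\theta(F'\alpha)_\theta\geq(1-\varepsilon_\theta\tau)\alpha_\theta^2>0$. By (F1) and (F3), $F$ is injective.

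(ii) Choose $\varepsilon<\bar\varepsilon$ with $\varepsilon\tau>1$. There are $a^0$ and $\alpha\neq0$ such that $\alpha_\theta[(I+\varepsilon\Phi'(a^0))\alpha]_\theta<0$ whenever $\alpha_\theta\neq0$. By (F2), $I+\varepsilon\Phi'(a^0)$ has a negative principal minor, say on the index set $U$. This minor equals $\det(I+E\Phi'(a^0))$ for the diagonal matrix $E$ with entries $\varepsilon$ on $U$ and zero elsewhere. Replace these diagonal zeros by positive numbers below $\bar\varepsilon$, small enough that the determinant stays negative.

Let $\Gamma(a)=a+E\Phi(a)$. With $f_\theta(Y)=\exp(c_\theta)Y^{-E_{\theta\theta}}$, equilibria correspond to solutions of $\Gamma(a)=c$. The smooth map $\Gamma$ sends a neighbourhood of $a^0$ on which $\det\Gamma'<0$ onto an open set. By Sard's theorem, we can take $c$ in that set to be a regular value of $\Gamma$.

Now consider the equations $a+\lambda E\Phi(a)=c$ for $\lambda\in[0,1]$. Lemma \ref{l:bounds}, applied to the marginal benefits $\exp(c_\theta)Y^{-\lambda E_{\theta\theta}}$, bounds $\Phi(a)$ at all solutions, uniformly in $\lambda$. So the solutions $a=c-\lambda E\Phi(a)$ are uniformly bounded too. By homotopy invariance, the degree of $\Gamma$ at $c$ on a large ball equals that of the identity, which is one. Hence the signs of $\det\Gamma'$ at the finitely many solutions of $\Gamma(a)=c$ sum to one. One sign is negative, so there are at least three solutions.
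\end{proof}

\begin{lem}\label{l:nash}
For any real square matrix $B$, there is a probability vector $z$ whose support contains only indices at which $Bz$ is smallest.
\end{lem}
\begin{proof}
This is the usual existence of a symmetric Nash equilibrium. Apply Kakutani's theorem to $z\mapsto\arg\min_{y}y^\top Bz$, where $y$ and $z$ range over probability vectors.
\end{proof}

\paragraph{Proposition \ref{p:home}.} By Lemma \ref{l:index}, the first two claims follow once we show that $\tau=0$ if and only if influence is home-biased.

Given $s=\exp(a)$, let $p_\phi=T_\phi s_\phi/\sum_\psi T_\psi s_\psi$. Then $\sigma=\Pi p$, and every probability vector $p\gg0$ arises from some $a$. Differentiating \eqref{e:Y} in direction $\alpha$ gives
\begin{equation}\label{e:jac}
[\Phi'(a)\alpha]_\theta=\frac{(\Pi v)_\theta}{\sigma_\theta(1-\sigma_\theta)},\qquad\text{where }v_\phi=p_\phi(\alpha_\phi-p^\top\alpha)\text{ and }\sum_\phi v_\phi=0.
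\end{equation}

\textbf{Step 1: home bias implies $\tau=0$.} Suppose $\tau>0$. Then for some $a$ and $\alpha\neq0$ we have $\alpha_\theta(\Pi v)_\theta<0$ whenever $\alpha_\theta\neq0$. Replacing $\alpha$ by $-\alpha$ if needed, assume $p^\top\alpha\geq0$. As $v$ is non-zero and sums to zero, $U=\{\theta:v_\theta>0\}$ is non-empty. On $U$ we have $\alpha_\theta>p^\top\alpha\geq0$, and so
\begin{equation}\label{e:neg}
(\Pi v)_\theta<0\qquad\text{for all }\theta\in U.
\end{equation}
Apply Lemma \ref{l:nash} to the submatrix of $\Pi^\top$ with rows and columns in $U$. This gives a probability vector $\omega$, zero outside $U$, such that $q=\Pi^\top\omega$ equals $c:=\min_{\phi\in U}q_\phi$ on the support of $\omega$. By home bias, $c$ is also the maximum of $q$ over $\Theta$. So $q=c$ on $U$, while $q\leq c$ and $v\leq0$ outside $U$. Therefore
\[
\omega^\top\Pi v=\sum_\phi(q_\phi-c)v_\phi\geq0,
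\]
which contradicts \eqref{e:neg}.

\textbf{Step 2: without home bias, $\tau>0$.} There are now a non-zero $\omega\geq0$ with support $U$, and a $\phi\notin U$, such that $q=\Pi^\top\omega$ satisfies $q_\phi>q_\psi$ for all $\psi\in U$. Apply Lemma \ref{l:nash} to the matrix $B_{\theta\psi}=\Pi_{\theta\psi}-\Pi_{\theta\phi}$, for $\theta,\psi\in U$. This gives a probability vector $z$, with support $V\subseteq U$. Since $\sum_{\theta\in U}\omega_\theta(Bz)_\theta=\sum_{\psi\in U}z_\psi(q_\psi-q_\phi)<0$, the smallest entry of $Bz$ is negative. Extending $z$ by zeros, we get $(\Pi z)_\theta<\Pi_{\theta\phi}$ for all $\theta\in V$.

Choose a probability vector $z'$ with support exactly $\Theta\setminus V$, so close to the unit mass at $\phi$ that $[\Pi(z-z')]_\theta<0$ for all $\theta\in V$. Take $p=(z+z')/2\gg0$, and let $\alpha$ be the indicator vector of $V$. Then $p^\top\alpha=\frac12$ and $v=(z-z')/4$. By \eqref{e:jac}, $[\Phi'(a)\alpha]_\theta<0$ for all $\theta\in V$. So $\tau>0$.

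\textbf{Step 3: a common benefit function when $K=2$.} Only necessity needs proof. With two groups, home bias says $\Pi_{11}\geq\Pi_{12}$ and $\Pi_{22}\geq\Pi_{21}$. Both are equivalent to $\det T\geq0$. So suppose $\det T<0$. Writing $r=s_1/s_2$, the status of group 1 is
\begin{equation}\label{e:Q}
Q(r)=\frac{n_2}{n_1}\cdot\frac{T_{11}r+T_{12}}{T_{21}r+T_{22}},
\end{equation}
which is strictly decreasing, and that of group 2 is $1/Q(r)$. Label the groups so that $Q(1)\leq1$. Then $Q(9)<Q(4)<1/Q(4)<1/Q(9)$. Choose a smooth positive $f$ with $f'<0$ that takes the values $3,2,\frac12,\frac13$ at these four points. With $f_1=f_2=f$, both $s=(2,\frac12)$ and $s=(3,\frac13)$ solve \eqref{e:char}. \hfill\qed

\paragraph{Remark \ref{r:tests}.} Write $q=\Pi^\top\omega$.

\textbf{Part (i).} The stated inequalities are the home bias condition for vectors $\omega$ with one positive entry. The condition is trivial when $\omega\gg0$. Up to relabelling, the only other case has $K=3$ and $\omega_1\geq\omega_2>\omega_3=0$. There $q_\phi=\omega_2+(\omega_1-\omega_2)\Pi_{1\phi}-\omega_2\Pi_{3\phi}$, so the inequalities give $q_1\geq q_3$, as required. For $K=4$, consider
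\[
\Pi=\frac1{10}\begin{pmatrix}4&0&3&3\\0&4&3&3\\3&3&4&0\\3&3&0&4\end{pmatrix}.
\]
The inequalities hold, but $\omega=(1,1,0,0)$ gives $q=(0.4,0.4,0.6,0.6)$. To obtain this matrix from a network, take equal incomes, so that $d_j=d$. Give each group one leader, who has no outgoing links, and one follower. Let the follower in group $\theta$ put weight $(5\Pi-2I)_{\theta\phi}/(\beta d)\geq0$ on the leader of group $\phi$. Then $H^2=0$ and $T=5d\,\Pi$.

\textbf{Part (ii).} Let $\theta$ maximise $\omega_\theta$. If $\omega_\phi=0$, then $q_\phi\leq\omega_\theta(1-\Pi_{\phi\phi})\leq\omega_\theta/2\leq q_\theta$.

\textbf{Part (iii).} If $\nu_\phi>0$, then $\phi$ never maximises $q$ when $\omega_\phi=0$. If $\nu_\phi<0$, it is the only maximiser for some $\omega$ with $\omega_\phi=0$. \hfill\qed

\paragraph{Proposition \ref{p:tau}.} The first claim follows from Lemma \ref{l:index}. For $K=2$, differentiating \eqref{e:Q} gives
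\begin{equation}\label{e:gamma}
\Phi'=\gamma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\gamma=\frac{r\det T}{(T_{11}r+T_{12})(T_{21}r+T_{22})}=\frac{s_1s_2\det T}{X_1X_2}.
\end{equation}
The minimum in the definition of $\tau$ is at most the weighted average $-\alpha^\top\Phi'\alpha/\alpha^\top\alpha$, which is at most $\max\{0,-2\gamma\}$. This bound is attained at $\alpha=(1,1)$ or $\alpha=(1,-1)$. If $\chi\leq1$, then $\gamma\geq0$ and so $\tau=0$. If $\chi>1$, all entries of $T$ are positive and
\[
\frac{(T_{11}r+T_{12})(T_{21}r+T_{22})}{r}=T_{11}T_{22}+T_{12}T_{21}+T_{11}T_{21}r+\frac{T_{12}T_{22}}{r}.
\]
The minimum of this over $r>0$ is $T_{11}T_{22}(1+\chi)^2$. Since $-\det T=T_{11}T_{22}(\chi^2-1)$, the maximum of $-\gamma$ is $(\chi-1)/(\chi+1)$. \hfill\qed

\begin{lem}\label{l:cores}
Take the network of Example \ref{x:cores} with any $n$, $w$ and $\beta$. Then $\chi=n\beta w/(n+2+2\beta w)$. If $m_j=Y^{-\varepsilon}$ for all $j$ and $2\varepsilon(\chi-1)>\chi+1$, there are at least three equilibria.
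\end{lem}
\begin{proof}
Let $d=w/(1+\beta w)$. A core member has centrality $d/(1-\beta d)=w$ from her own group and none from the other. A follower has $d$ from her own group and $\beta dw$ from the other. So $T_{11}=T_{22}=2w+nd$ and $T_{12}=T_{21}=n\beta dw$, which gives $\chi$. With $y=\log Y_1$, condition \eqref{e:char} becomes
\[
y=\log\frac{\exp(-2\varepsilon y)+\chi}{\chi\exp(-2\varepsilon y)+1}.
\]
The right side is odd and bounded, with slope $2\varepsilon(\chi-1)/(\chi+1)>1$ at zero. So there is a zero, a positive and a negative solution.
\end{proof}

\paragraph{Proposition \ref{p:general}.} \textbf{Part (i), sufficiency.} Let $\mathbf 1_\theta$ be the indicator row vector of $I(\theta)$. Let $\mathbf t^\phi$ be the row vector with entries $t_k$ on $I(\phi)$ and zero elsewhere. Uniformity gives $\pi_{\theta k}=\Pi_{\theta\theta_k}$, so $\mathbf 1_\theta M=\sum_\phi\Pi_{\theta\phi}\mathbf t^\phi$. The $K$ vectors on the left are linearly independent, so $\Pi$ has an inverse $N$, and
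\begin{equation}\label{e:lump}
\mathbf t^\phi L=\sum_\theta N_{\phi\theta}\mathbf 1_\theta.
\end{equation}
Reading \eqref{e:lump} at a member of group $\theta\neq\phi$ shows that $N_{\phi\theta}\leq0$. Multiplying it by an equilibrium $x$ shows that $NX\gg0$.

Suppose $x\neq x'$ are equilibria. Let $z=x'-x$, with positive and negative parts $z^+,z^-\geq0$, and put $P^\pm_\theta=\mathbf 1_\theta z^\pm$.

\emph{Claim: if $P^+\neq0$ and $\phi$ maximises $P^+_\phi/X_\phi$, then $Y'_\phi<Y_\phi$.} Let $\lambda>0$ be the maximum. Then $P^+\leq\lambda X$ with equality at $\phi$, so
\[
\mathbf t^\phi Lz^+=(NP^+)_\phi\geq\lambda(NX)_\phi>0.
\]
Hence $(Lz^+)_j>0$ for some $j\in I(\phi)$. The off-diagonal entries of $L$ are non-positive, so $z_j>0$ and $(Lz)_j\geq(Lz^+)_j>0$. By \eqref{e:foc}, $m_j(x'_j,Y'_\phi)>m_j(x_j,Y_\phi)$. Since $x'_j>x_j$, this requires $Y'_\phi<Y_\phi$, which proves the claim. The same argument applied to $-z$ shows that if $P^-\neq0$ and $\psi$ maximises $P^-_\psi/X_\psi$, then $Y'_\psi>Y_\psi$.

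Label the equilibria so that $P^+\neq0$, and take $\phi$ as in the claim. Let $g_\theta=(P^+_\theta-P^-_\theta)/X_\theta$ be the growth rate of $X_\theta$, and let $\bar g=\sum_\theta\sigma_\theta g_\theta$. By \eqref{e:Y}, $Y'_\theta-Y_\theta$ has the sign of $g_\theta-\bar g$. So $g_\phi<\bar g$. If $P^-=0$, then $\phi$ maximises $g_\theta$, a contradiction. Otherwise take $\psi$ as above, so that $g_\psi>\bar g>g_\phi$. But the choices of $\phi$ and $\psi$ give $P^+_\phi/X_\phi\geq P^+_\psi/X_\psi$ and $P^-_\phi/X_\phi\leq P^-_\psi/X_\psi$. So $g_\phi\geq g_\psi$, again a contradiction.

\textbf{Part (i), necessity.} We first show that $k\mapsto\pi_{\theta k}$ attains its maximum $\bar\pi>0$ only on $I(\theta)$. Summing column $k$ of $ML=I$ over all rows, and then over rows in $I(\theta)$, gives for $k\notin I(\theta)$
\[
\frac{t_k}{d_k}=1+\beta\sum_jt_jG_{jk},\qquad\frac{t_k\pi_{\theta k}}{d_k}=\beta\sum_jt_j\pi_{\theta j}G_{jk}\leq\bar\pi\left(\frac{t_k}{d_k}-1\right).
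\]
So $\pi_{\theta k}<\bar\pi$.

For a probability vector $p$ on agents, let $\sigma_\theta(p)=\sum_k\pi_{\theta k}p_k$. By what we just showed, each $\sigma_\theta(\cdot)$ is a non-constant affine function on the simplex. If $y\gg0$, the profile $My$ has consumption shares $\sigma(p)$, where $p_k$ is proportional to $t_ky_k$.

Suppose uniformity fails in group $A$, and write $\delta_k$ for the unit mass at agent $k$. There are two cases.
\begin{itemize}
\item If $\pi_{A\ell}<\pi_{Ak}$ for some $k,\ell\in I(A)$, put $p'=\delta_\ell$.
\item Otherwise $\pi_{Ai}$ is the same for all $i\in I(A)$, and $\pi_{B\ell}<\pi_{Bk}$ for some $k,\ell\in I(A)$ and $B\neq A$. Pick $j\in I(B)$, so that $\pi_{Aj}<\pi_{Ak}=\pi_{A\ell}$. Put $p'=(1-\eta)\delta_\ell+\eta\delta_j$ for a small $\eta>0$.
\end{itemize}
In both cases, $\sigma_\theta(p')<\sigma_\theta(\delta_k)$ for every group $\theta$ that meets the support of $p'$. Choose $p\gg0$ near $\delta_k$ so that these inequalities hold with $p$ in place of $\delta_k$. By avoiding finitely many hyperplanes, we can also ensure that $\sigma_\theta(p)\neq\sigma_\theta(p')$ for all $\theta$. Let $U=\{\theta:\sigma_\theta(p')<\sigma_\theta(p)\}$ and define
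\[
y_i=\frac{p_i}{t_i},\qquad y'_i=\begin{cases}2y_i+\Lambda p'_i/t_i&\text{if }\theta_i\in U,\\ y_i/2&\text{otherwise.}\end{cases}
\]
Let $Y$ and $Y'$ be the statuses at $x=My$ and $x'=My'$. As $\Lambda\to\infty$, the shares at $x'$ tend to $\sigma(p')$. So for large $\Lambda$ we have $Y'_\theta<Y_\theta$ on $U$ and $Y'_\theta>Y_\theta$ outside $U$. Then
\[
\varepsilon_i=-\frac{\log(y'_i/y_i)}{\log(Y'_{\theta_i}/Y_{\theta_i})}\qquad\text{and}\qquad\kappa_i=y_iY_{\theta_i}^{\varepsilon_i}
\]
are positive for every $i$. With $m_i=\kappa_iY^{-\varepsilon_i}$, both $x$ and $x'$ solve \eqref{e:foc}.

\textbf{Part (ii).} Suppose $x\neq x'$ are equilibria, and let $\lambda>1$ be the largest of the ratios $x'_k/x_k$ and $x_k/x'_k$. Label them so that $x'_j=\lambda x_j$ for some $j$, and write $\theta=\theta_j$. As $x'\leq\lambda x$ with equality at $j$, we have $(Lx')_j\geq\lambda(Lx)_j$. Hence
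\[
m_j(x_j,Y'_\theta)\geq m_j(x'_j,Y'_\theta)\geq\lambda\,m_j(x_j,Y_\theta).
\]
With elasticity at most $\frac12$, this forces $Y'_\theta\leq Y_\theta/\lambda^2$. But $X'_\theta>X_\theta/\lambda$, strictly because group $\theta$ contains $j$, and $X'_\phi\leq\lambda X_\phi$ for every $\phi$. So $Y'_\theta>Y_\theta/\lambda^2$, a contradiction. For $\varepsilon>\frac12$, apply Lemma \ref{l:cores} with $\beta w$ and $n$ large. \hfill\qed

\paragraph{Proposition \ref{p:classes}.} By Proposition \ref{p:home}, part (i) is a statement about home bias. In the examples below all incomes equal $\bar w$, and we write $d=\bar w/(1+b)$ and $h=\beta d=b/(1+b)$.

\textbf{$K=2$, undirected networks.} The symmetric matrix $\beta D^{1/2}GD^{1/2}$ is similar to $H$, so its eigenvalues are below one. Hence $L=D^{-1/2}(I-\beta D^{1/2}GD^{1/2})D^{-1/2}$ is positive definite, and so are $M$ and $T$. In particular $\det T>0$.

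\textbf{$K=2$, all networks, and part (ii).} Each row of $L$ sums to at least $1/\bar w$. Since $M=L^{-1}$ is non-negative, each row of $M$ sums to at most $\bar w$. For $j\in I(1)$, the identity $M=D+HM$ gives
\[
C_{j2}=\beta d_j\sum_kG_{jk}C_{k2}\leq b\,d_j\leq b\,C_{j1}.
\]
So $T_{12}\leq bT_{11}$, and likewise $T_{21}\leq bT_{22}$. Thus $\chi\leq b$. By Lemma \ref{l:cores}, averaging economies have $\chi$ arbitrarily close to $b$. By \eqref{e:tau2}, the supremum of $\tau$ over averaging economies is therefore $2\max\{0,(b-1)/(b+1)\}$. Both claims now follow from Lemma \ref{l:index}.

\textbf{$K\geq3$, undirected networks.} Suppose $b\leq1$. Then $\beta d_j\leq\frac12$ for all $j$, and by symmetry each column of $G$ sums to at most one. So the columns of $H$ sum to at most $\frac12$, and those of $(I-H)^{-1}$ to at most two. Hence $t_k\leq2d_k\leq2M_{kk}$ for all $k$. This gives $\Pi_{\theta\theta}\geq\frac12$, and Remark \ref{r:tests}(ii) applies.

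Suppose $b>1$, so that $h>\frac12$. Build the network from disjoint cliques of $n+1$ agents, with weight $1/n$ on each link. One clique has $n$ members of group 1 and the only member of group 2. Another $n^2$ cliques each have one member of group 1 and $n$ members of group 3. Each further group forms a clique of its own. As $G$ is doubly stochastic, $t_k=d/(1-h)$ for all $k$. Every entry of $G^\ell$ is at most $1/n$ for $\ell\geq1$, so $M_{kk}\to d$ as $n\to\infty$. An agent who is the only member of her group in her clique thus has an own-group influence share that tends to $1-h$. This describes the member of group 2, and all but a vanishing fraction of group 1. So $\Pi_{12}\to h$ and $\Pi_{11}\to1-h<h$. For large $n$, home bias fails at $\omega=(1,0,\dots,0)$.

\textbf{$K\geq3$, all networks.} Give every group except group 3 a core, as in Example \ref{x:cores}. Add $n$ members of group 1 who each put weight one on a member of the core of group 2. Let group 3 consist of $n$ agents who each put weight one on a member of the core of group 1. The only non-zero entries in the first two columns of $T$ are
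\[
T_{11}=2\bar w+nd,\qquad T_{31}=nbd,\qquad T_{12}=nbd,\qquad T_{22}=2\bar w.
\]
As $n\to\infty$, $\Pi_{12}\to1$ and $\Pi_{11}\to1/(1+b)$. So for any $b>0$, home bias fails when $n$ is large. \hfill\qed

\paragraph{Proposition \ref{p:income}.} Home bias gives $\gamma\geq0$. By \eqref{e:gamma}, the map $F$ in Lemma \ref{l:index} has $\det F'=1+(\varepsilon_1+\varepsilon_2)\gamma>0$. So the equilibrium varies differentiably with $w_k$, by the implicit function theorem. Let a dot denote this derivative, and put $y=\log Y_1=-\log Y_2$ and $\mu=x_k/w_k^2$. Then $\dot s_1=-\varepsilon_1s_1\dot y$ and $\dot s_2=\varepsilon_2s_2\dot y$. Differentiating \eqref{e:foc} and multiplying by $M$ gives
\[
\dot x_j=\mu M_{jk}-\xi_j\dot y.
\]
Sum this over each group, and use $\gamma=s_1(T_{11}/X_1-T_{21}/X_2)=s_2(T_{22}/X_2-T_{12}/X_1)$. We obtain
\[
\dot y=\frac{\dot X_1}{X_1}-\frac{\dot X_2}{X_2}=\mu\zeta_k-(\varepsilon_1+\varepsilon_2)\gamma\,\dot y.
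\]
Solving for $\dot y$ and substituting it into the previous display gives \eqref{e:income}. \hfill\qed

\end{document}
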